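\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{exmp}{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ts}{T^{\star}}
\newcommand{\ms}{m^{\star}}

\title{Probably Correct Optimal Stable Matching in Polynomial Time:\\ A Tight Factor of Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
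\maketitle

\begin{abstract}
We consider a platform that must identify, with probability $1-\delta$, the optimal stable matching of a $K\times N$ market in which neither side knows its preferences. Athanasopoulos, George and Dimitrakakis gave an elimination algorithm for this problem and a lower bound of order $\Ts\ln(1/\delta)$, and left open how to attain the latter. We give a polynomial-time algorithm that samples
\[
(4+\eps)\,\Ts\ln(1/\delta)+O_\eps\big(\Ts(KN+\ln\ln(3+\Ts))+K+N\big)
\]
matchings in expectation, however many stable matchings the market has. The leading term is never of larger order than the earlier bound, and it can be smaller by a factor of order $KN$. The constant $4$ is optimal among polynomial-time algorithms with polynomial lower-order terms, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In square markets the order $KN\,\Ts$ of the additive term is optimal among all algorithms. The same method attains the exact asymptotically optimal constant for binary regret in polynomial time.
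\end{abstract}

\section{Introduction}

A matching between two groups of agents is \emph{stable} if no two agents would both rather be with each other than with their assigned partners \citep{GS62}. A market may have many stable matchings, and the deferred acceptance algorithm selects the one that is best for the proposing side.

On many platforms, participants discover their preferences only by being matched. The platform then has to decide which matchings to try, and when the noisy feedback justifies a recommendation. A change-of-measure argument shows that error probability $\delta$ requires about $\Ts\ln(1/\delta)$ steps, where the \emph{characteristic time} $\Ts$ depends on the market.

This paper determines how closely a polynomial-time algorithm can approach that bound. The answer is a factor of exactly four.

\subsection{Related work}

Bandit learning of stable matchings goes back to \citet{DK05} and \citet{LMJ20}. With uncertainty on one side, \citet{HRZ24} identify some stable matching and \citet{AGD25} identify the optimal one.

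Our starting point is \citet{AGD26}, who allow uncertainty on both sides. Their Theorem~5.1 bounds the number of matchings sampled by the elimination algorithm E-PSM by $H_F\ln(1/\delta)$, up to constants and further logarithmic terms. Here $H_F$ is a sum of inverse squared gaps, recalled in Section~\ref{sec:setting}. They also prove the lower bound above. They describe its optimization problem as computationally hard, without a proof, and ask for efficient approximations and for algorithms that match it.

The closest optimality result is that of \citet{PBJ25}, who sample one pair per step and assume that the stable matching is unique, so that only blocking pairs have to be excluded. They prove asymptotic optimality for one-sided uncertainty, and give heuristic and experimental support in the two-sided case. \citet{Basu25} and, with comparison feedback, \citet{LWEL26} use super-stability to reach an arbitrary stable matching. \citet{XMWX26} obtain exact regret constants for serial dictatorships with a known priority order.

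General-purpose methods for pure exploration attain the characteristic time as $\delta\to0$ \citep{GK16,DKM19,JMKK21}, but they need an oracle that optimizes over alternative instances. For combinatorial semi-bandits with a linear objective, \citet{TWPL23} reach optimality in polynomial time. Theorem~\ref{thm:hard} shows that optimal stable matching behaves differently.

Several of our ingredients are borrowed. Alternating rough estimation with a separate verification stage follows \citet{Karnin16} and \citet{CGLQW17}; see also \citet{TD25}. Reserving a fixed share of the samples for the current leader is the idea of top-two sampling \citep{Russo16}. Our pinned alternatives are the confusing parameters of \citet{GL97}. The description of optimality by cycles is the theory of rotations \citep{GI89}. \citet{BDEMST24} used rotations to encode feedback arc set in a noiseless query problem.

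\subsection{Contributions}

\begin{itemize}
\item \textbf{A Tractable Characteristic Time:} We define a quantity $T_0$ with $T_0\le\Ts\le4T_0$ and compute it in polynomial time through minimum-weight cycles.
\item \textbf{Identification Algorithm:} We give a polynomial-time algorithm with a non-asymptotic bound whose leading term is $(4+\eps)T_0\ln(1/\delta)$ (Theorem~\ref{thm:main}). We always have $\Ts\le4H_F$, while $H_F/\Ts$ can be of order $KN$.
\item \textbf{Regret Minimization:} The optimal binary regret is $(1+o(1))T_0\ln T$, and it is attained in polynomial time (Theorem~\ref{thm:regret}).
\item \textbf{Lower Bounds:} Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the factor $4$ cannot be reduced in polynomial time (Theorem~\ref{thm:hard}). The additive term $KN\,\Ts$ is needed even with unlimited computation (Theorem~\ref{thm:additive}).
\end{itemize}

Sections~\ref{sec:background} and~\ref{sec:setting} set up the market and the learning problem. Section~\ref{sec:pinned} introduces $T_0$, Section~\ref{sec:algo} gives the algorithm, and Section~\ref{sec:lower} gives the lower bounds. All proofs are in the Appendix.

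\section{Background}\label{sec:background}

The market has a set $\mathcal P$ of $K$ players and a set $\mathcal A$ of $N$ arms. Put $n=\min\{K,N\}$, $M=\max\{K,N\}$ and $d=2KN$, and assume $M\ge2$. For an agent $b$, let $OS(b)$ be the opposite side.

A vector $\mu\in\mathbb R^d$ lists the utility $\mu_{b,i}$ of each agent $b$ for each $i\in OS(b)$. It is \emph{strict} if no agent has two equal utilities. As in the algorithms of \citet{AGD26}, agents rank only the opposite side, and any partner is better than none.

We write $m(b)$ for the partner of $b$ in a matching $m$. A pair \emph{blocks} $m$ if each member prefers the other to its assignment, and $m$ is \emph{stable} if no pair blocks it. Stable matchings are \emph{full}, meaning that they have $n$ pairs. For strict $\mu$, the Gale--Shapley algorithm finds the \emph{optimal stable matching} $\ms(\mu)$, which every player weakly prefers to every stable matching.

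\subsection{Optimality through Successor Cycles}

\begin{definition}[Successor graph]
Fix a strict vector and a full matching $m$. A player $p$ \emph{desires} an arm $a$ if $p$ is unmatched or strictly prefers $a$ to $m(p)$. If some player desires $a$, the \emph{successor} $s(a)$ is the one among these players that $a$ likes best. The \emph{successor graph} has the matched arms as vertices, and an arc $a\to a'$ whenever $s(a)=m(a')$.
\end{definition}

The following is a form of the classical description of rotations \citep{GI89}.

\begin{lemma}\label{lem:cycle}
A full matching is the optimal stable matching if and only if it has no blocking pair and its successor graph has no directed cycle.
\end{lemma}

\section{Learning Problem}\label{sec:setting}

At step $t$ the algorithm, which may randomize, plays a matching $I_t$. For each $(p,a)\in I_t$ it observes two rewards, with means $\mu_{p,a}$ and $\mu_{a,p}$. The vector $\mu$ is strict and unknown, and $\ms=\ms(\mu)$.

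\begin{assumption}\label{ass}
Each coordinate $(b,i)$ has a fixed $1$-sub-Gaussian reward distribution, and all draws are independent.
\end{assumption}

An instance is \emph{Gaussian} if all these distributions are normal with variance one. Our upper bounds hold under Assumption~\ref{ass}. Our lower bounds use only Gaussian instances.

\begin{definition}[\citealp{AGD26}]
An algorithm is \emph{$\delta$-PCOS} if, on every instance, it stops at an almost surely finite time $\tau$ and returns $\ms$ with probability at least $1-\delta$.
\end{definition}

Throughout, $L=\ln(1/\delta)$. An algorithm is \emph{efficient} if its computation up to the end of step $t$ takes time polynomial in $t$, $K$, $N$, the bit length of $\delta$, and the bit length of the integer parts of the rewards. It reads as many digits of each reward as it needs within that time.

\paragraph{The characteristic time.}
Let $\W$ be the set of nonnegative $K\times N$ matrices whose row and column sums are at most one. By the Birkhoff--von Neumann theorem, $\W$ is the convex hull of the indicators $\one_m$ of matchings. For a nonnegative matrix $w$, with the convention $w_{a,p}=w_{p,a}$, put
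\[
\|u\|_w^2=\sum_b\sum_{i\in OS(b)}w_{b,i}\,u_{b,i}^2 .
\]
Let $\Alt(m)$ be the set of strict $\lambda$ with $\ms(\lambda)\ne m$, and define
\[
\rho(\mu,m,w)=\inf_{\lambda\in\Alt(m)}\|\mu-\lambda\|_w,
\qquad
\Ts=\frac{2}{\max_{w\in\W}\rho(\mu,\ms,w)^2}.
\]
For Gaussian instances and $\delta<1/2$, Theorem~6.1 of \citet{AGD26} states that every $\delta$-PCOS algorithm satisfies
\begin{equation}\label{eq:lb}
\E[\tau]\ge\Ts\ln\frac1{2.4\,\delta}.
\end{equation}

\paragraph{Relation to the admissible gap.}
A set of true pairwise preferences is \emph{valid} if every strict vector that agrees with it has optimal stable matching $\ms$. The admissible gap $\Delta_F$ is the largest value, over valid sets, of the smallest utility gap in the set. Let $\Delta_{b,i}=\min_{j\ne i}|\mu_{b,i}-\mu_{b,j}|$ and $\Delta_{\min}=\min_{b,i}\Delta_{b,i}$. Up to a constant, the coefficient of $L$ in the bound for E-PSM is
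\[
H_F=\max_b\sum_{i\in OS(b)}\frac1{(\Delta^F_{b,i})^2},
\qquad
\Delta^F_{b,i}=\max\big\{\Delta_F,\min\{\Delta_{b,i},\Delta_{i,b}\}\big\}.
\]

\begin{proposition}\label{prop:compare}
Every instance satisfies $\Ts\le4H_F$. For each $n\ge8$ there is an $n\times n$ instance with $\Ts\le64n$ and $H_F\ge(n-1)n^2$.
\end{proposition}

Two effects produce this gap, each worth a factor of order $n$. An agent may have many near-ties of which only one matters. Also, weak evidence against each arc of a long cycle adds up to strong evidence against the cycle, long before any single comparison is settled.

\section{Pinned Alternatives}\label{sec:pinned}

The obstacle to computing $\rho$ is that raising the single utility $\mu_{p,m(p)}$ can change the successors of many arms at once. We remove this coupling by holding the utilities of matched pairs fixed.

\begin{definition}[Pinned characteristic time]
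For $\mu\in\mathbb R^d$ and a full matching $m$, an alternative $\lambda\in\Alt(m)$ is \emph{pinned} if $\lambda_{b,m(b)}=\mu_{b,m(b)}$ for every matched agent $b$. Let $G(\mu,m,w)$ be the infimum of $\|\mu-\lambda\|_w$ over pinned alternatives. For strict $\mu$, put
\[
\Gamma=\max_{w\in\W}G(\mu,\ms,w),\qquad T_0=2/\Gamma^2 .
\]
\end{definition}

The maxima defining $\Ts$ and $\Gamma$ exist by upper semicontinuity. They are positive because $\mu$ is strict, and finite because $M\ge2$.

Adding a constant to all utilities of one agent does not change its preferences. This suggests the seminorm
\[
|u|_{m,w}^2=\sum_b\sum_{i\in OS(b)}w_{b,i}\,(u_{b,i}-u_{b,m(b)})^2,
\]
where $u_{b,m(b)}=0$ for unmatched $b$.

\begin{lemma}\label{lem:pin}
Let $m$ be full, $w\in\W$ and $\eta>0$.
\begin{enumerate}
\item[(a)] $G(\mu,m,w)=\inf_{\lambda\in\Alt(m)}|\mu-\lambda|_{m,w}$. Hence $G(\cdot,m,w)$ vanishes on $\Alt(m)$ and is $1$-Lipschitz for $|\cdot|_{m,w}$.
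\item[(b)] $|u|^2_{m,w}\le(1+\eta)\|u\|_w^2+(1+1/\eta)\|u\|^2_{\one_m}$. In particular, $|u|_{m,w}\le2\|u\|_{(w+\one_m)/2}$.
\item[(c)] $T_0\le\Ts\le4T_0$.
\end{enumerate}
\end{lemma}

\begin{exmp}
Take one player and two arms whose utilities differ by $\Delta$. A pinned alternative must raise the worse arm by $\Delta$, so $T_0=2/\Delta^2$. An unrestricted alternative can move both utilities, and $\Ts=8/\Delta^2=4T_0$.
\end{exmp}

For pinned alternatives, the arcs of a successor cycle constrain disjoint sets of coordinates. Their costs therefore add, and the cheapest cycle is found by a shortest-path computation.

\begin{proposition}\label{prop:alloc}
Let $\hat\mu\in\mathbb R^d$ and $r>0$. In time polynomial in $K$, $N$, $\ln(2+1/r)$ and $\ln(2+\|\hat\mu\|_\infty)$, one can compute a triple $(m,w,\gamma)=\textsc{Alloc}(\hat\mu,r)$, with $m$ full and $w\in\W$, such that
\begin{equation}\label{eq:alloc}
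\max_{m'\text{ full},\ w'\in\W}G(\hat\mu,m',w')-r\ \le\ \gamma\ \le\ G(\hat\mu,m,w).
\end{equation}
For a given full $m$ and rational $w\in\W$, the value $G(\hat\mu,m,w)$ can also be computed to accuracy $r$ in polynomial time.
\end{proposition}

\section{Pin-and-Verify Algorithm}\label{sec:algo}

\subsection{Identification}

Algorithm~\ref{alg} has parameters $\eps\in(0,1/10]$ and $\eta\in(0,1]$. It runs in independent phases $k=1,2,\dots$. With $\beta(x)=\sqrt d+\sqrt{2x}$, set
\[
r_k^2=\frac{104\,n}{\eps\,2^k},\qquad
\theta_k=\beta\Big(\ln\frac{k(k+1)}\delta\Big),\qquad
B_k=\theta_k+\beta\Big(\ln\frac1\eps\Big)+1 .
\]
Prescribed numbers of samples are collected by edge coloring, as in \citet{AGD26}. By K\H{o}nig's theorem, a bipartite multigraph of maximum degree $D$ splits into $D$ matchings.

\paragraph{Sampling:} A phase begins by sampling all pairs equally. It then plays its current best allocation for a random number of steps. These steps correct the estimates on which the optimizer relies, and they save the factor $\ln(KN)$ that a union bound would cost.

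\paragraph{Verification:} If the estimated margin $\gamma_k$ is large compared with $r_k$, the algorithm draws fresh samples according to $w_k$. It also plays the candidate $m_k$ itself. By Lemma~\ref{lem:pin}(b), this pays for treating the utilities of $m_k$ as known.

\paragraph{Stopping Condition:} The candidate is returned if the fresh estimates are far from all pinned alternatives.

\begin{algorithm}[t]
\caption{Pin-and-Verify}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\delta,\eps,\eta,\mathcal P,\mathcal A$
\FOR{$k=1,2,\dots$}
\STATE Discard all data. Sample every pair $2^k$ times, and let $\hat\mu$ be the empirical means.
\STATE Draw $J$ uniformly from $\{0,\dots,M2^k-1\}$.
\FOR{$J$ steps}
\STATE $(m,w,\gamma)\leftarrow\textsc{Alloc}(\hat\mu,r_k)$
\STATE Play a random matching $I$ with $\E[\one_I]=(w+\one_m)/2$, and update $\hat\mu$.
\ENDFOR
\STATE $\hat\mu_k\leftarrow\hat\mu$ and $(m_k,w_k,\gamma_k)\leftarrow\textsc{Alloc}(\hat\mu_k,r_k)$
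\IF{$\gamma_k\ge r_k/\eps$}
\STATE $t_k\leftarrow B_k^2/((1-\eps)\gamma_k)^2$
\STATE Sample each pair $(p,a)$ exactly $\lfloor(1+\eta)t_k(w_k)_{p,a}\rfloor+1$ times.
\STATE Play $m_k$ for $\lceil(1+1/\eta)t_k\rceil$ steps.
\STATE Let $\tilde\mu$ be the empirical means from the last two lines only.
\STATE Compute $S$ with $0\le\sqrt{t_k}\,G(\tilde\mu,m_k,w_k)-S<1$.
\STATE \textbf{if} $S>\theta_k$ \textbf{then return} $m_k$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Our bounds share a remainder that does not depend on $\delta$:
\[
\Lambda_\eps=\eps^{-3}\,T_0\,\big(KN+\ln\ln(3+T_0)\big)+M .
\]

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg} is efficient and $\delta$-PCOS. There is an absolute constant $C$ such that, with $\eta=1$, for every instance, every $\delta\in(0,1)$ and every $\eps\in(0,1/10]$,
\[
\E[\tau]\ \le\ (4+C\eps)\,T_0\ln\frac1\delta+C\Lambda_\eps\ \le\ (4+C\eps)\,\Ts\ln\frac1\delta+C\Lambda_\eps .
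\]
The choice $\eps=\min\{1/10,L^{-1/4}\}$ gives $\limsup_{\delta\to0}\E[\tau]/L\le4T_0\le4\Ts$.
\end{theorem}

On the instances of Proposition~\ref{prop:compare}, this bound is $O(nL+n^3)$, whereas the bound for E-PSM is at least of order $n^3(L+\ln n)$.

\begin{remark}
When $\delta$ is not small, $\Lambda_\eps$ can exceed the bound for E-PSM. Both guarantees can be had at once. Run the two algorithms on separate data, each with confidence $\delta/2$, give one step in every $\lceil1/\eps\rceil$ to E-PSM, and return the first answer. The combination still satisfies Theorem~\ref{thm:main}. On every run it takes at most $\lceil1/\eps\rceil$ times as many steps as its copy of E-PSM.
\end{remark}

\begin{remark}\label{rem:one}
With unlimited computation, replace $G$ by $\rho$ and $|\cdot|_{m,w}$ by $\|\cdot\|_w$, and verify with only $\lfloor t_k(w_k)_{p,a}\rfloor+1$ samples of each pair. The same proof gives $\E[\tau]\le(1+C\eps)\Ts L+C\Lambda_\eps$. So \eqref{eq:lb} is asymptotically tight, as the general theory suggests, and the factor $4$ is purely computational.
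\end{remark}

\subsection{Regret Analysis}

Following \citet{AGD26}, let $R(T)=\sum_{t\le T}\mathbb I\{I_t\ne\ms\}$. Their Theorem~5.2 bounds $\E[R(T)]$ with a coefficient of $\ln T$ of order $H_F$. Playing $\ms$ costs no regret, so we may take $\eta$ small, and the factor $4$ disappears. Extra sampling of the leader serves the same purpose in \citet{JXXG21}. Call a policy \emph{consistent} if $\E[R(T)]=o(T^\alpha)$ for every $\alpha>0$ on every Gaussian instance.

\begin{theorem}\label{thm:regret}
Let $T\ge2$ and $\eta\in(0,1/4]$. Run Algorithm~\ref{alg} with $\delta=1/T$ and $\eps=\eta^2$, and then play its output until time $T$. For an absolute constant $C$,
\[
\E[R(T)]\le(1+C\eta)\,T_0\ln T+C\Lambda_{\eta^2}.
\]
With $\eta=\min\{1/4,(\ln T)^{-1/7}\}$, this is $(1+o(1))T_0\ln T$. Conversely, every consistent policy has $\liminf_{T\to\infty}\E[R(T)]/\ln T\ge T_0$ on every Gaussian instance.
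\end{theorem}

\section{Lower Bounds}\label{sec:lower}

A purely asymptotic guarantee cannot capture computational cost, since an algorithm can spread an exponential computation over exponentially many steps. We therefore consider guarantees whose lower-order term has a polynomial coefficient.

\begin{theorem}\label{thm:hard}
Fix $c\in[1,4)$, $\omega\in(0,1]$ and a polynomial $P$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient $\delta$-PCOS algorithm satisfies
\begin{equation}\label{eq:form}
\E[\tau]\le c\,\Ts L+P(K,N,1/\Delta_{\min})\,L^{1-\omega}
\end{equation}
for all $\delta\le1/e$ and all Gaussian instances with means in $[-2,2]$. Moreover, approximating $\Ts$ within a factor $c$ is NP-hard.
\end{theorem}

Since $\Ts\le4H_F\le4M/\Delta_{\min}^2$, Theorem~\ref{thm:main} gives \eqref{eq:form} with $c=4$ and $\omega=1/4$. The threshold is therefore exactly $4$.

The next result places no restriction on computation.

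\begin{theorem}\label{thm:additive}
Let $n\ge8$ and $L\ge3$. For every $\delta$-PCOS algorithm there is an $n\times n$ Gaussian instance with $6n\le\Ts\le64n$ on which
\[
\E[\tau]\ge\frac1{300}\,\Ts\,(nL)^{2/3}.
\]
Consequently, let $c\ge1$ and $n^2\ge3(600c)^3$. If $\E[\tau]\le\Ts(cL+A)$ for all $\delta$ and all $n\times n$ Gaussian instances with $6n\le\Ts\le64n$, then $A\ge n^2/(600^3c^2)$.
\end{theorem}

On these instances Theorem~\ref{thm:main} gives $c=5$ and $A=O(n^2)$, so its additive term has the optimal order.

\section{Conclusion}

The optimal stable matching can be identified in polynomial time within an asymptotic factor $4$ of the information-theoretic bound, and no smaller factor is possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For binary regret, polynomial time costs nothing asymptotically. Both facts come from the utilities of matched pairs: estimating them takes time but incurs no regret.

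Our optimality statements are relative to Gaussian rewards, and sharp constants for other reward families remain open. The additive term is shown to be optimal in the worst case over square markets, not on each instance. We have not optimized the constants in $\Lambda_\eps$ or run simulations.

\begin{thebibliography}{99}\small
\bibitem[Arora et~al.(1998)]{ALMSS98} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM}, 1998.
\bibitem[Athanasopoulos et~al.(2025)]{AGD25} A.~Athanasopoulos, A.-M.~George, C.~Dimitrakakis. Probably correct optimal stable matching for two-sided markets under uncertainty. arXiv:2501.03018, 2025.
\bibitem[Athanasopoulos et~al.(2026)]{AGD26} A.~Athanasopoulos, A.-M.~George, C.~Dimitrakakis. Probably correct optimal stable matching under two-sided uncertainty. \emph{UAI}, 2026. arXiv:2607.04824.
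\bibitem[Auer et~al.(2002)]{ACFS02} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
\bibitem[Bampis et~al.(2024)]{BDEMST24} E.~Bampis, K.~Dogeas, T.~Erlebach, N.~Megow, J.~Schl\"oter, A.~Trehan. Competitive query minimization for stable matching with one-sided uncertainty. arXiv:2407.10170, 2024.
\bibitem[Basu(2025)]{Basu25} S.~Basu. Competing bandits in matching markets via super stability. \emph{ICML}, 2025.
\bibitem[Chen et~al.(2017)]{CGLQW17} L.~Chen, A.~Gupta, J.~Li, M.~Qiao, R.~Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. \emph{COLT}, 2017.
\bibitem[Das and Kamenica(2005)]{DK05} S.~Das, E.~Kamenica. Two-sided bandits and the dating market. \emph{IJCAI}, 2005.
\bibitem[Degenne et~al.(2019)]{DKM19} R.~Degenne, W.~Koolen, P.~M\'enard. Non-asymptotic pure exploration by solving games. \emph{NeurIPS}, 2019.
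\bibitem[Gale and Shapley(1962)]{GS62} D.~Gale, L.~Shapley. College admissions and the stability of marriage. \emph{Amer. Math. Monthly}, 1962.
\bibitem[Garivier and Kaufmann(2016)]{GK16} A.~Garivier, E.~Kaufmann. Optimal best arm identification with fixed confidence. \emph{COLT}, 2016.
\bibitem[Graves and Lai(1997)]{GL97} T.~Graves, T.~L.~Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. \emph{SIAM J. Control Optim.}, 1997.
\bibitem[Gr\"otschel et~al.(1988)]{GLS88} M.~Gr\"otschel, L.~Lov\'asz, A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem[Gusfield and Irving(1989)]{GI89} D.~Gusfield, R.~Irving. \emph{The Stable Marriage Problem: Structure and Algorithms}. MIT Press, 1989.
\bibitem[Hosseini et~al.(2024)]{HRZ24} H.~Hosseini, S.~Roy, D.~Zhang. Putting Gale \& Shapley to work: Guaranteeing stability through learning. \emph{NeurIPS}, 2024.
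\bibitem[Hsu et~al.(2012)]{HKZ12} D.~Hsu, S.~Kakade, T.~Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.}, 2012.
\bibitem[Jin et~al.(2021)]{JXXG21} T.~Jin, P.~Xu, X.~Xiao, Q.~Gu. Double explore-then-commit: Asymptotic optimality and beyond. \emph{COLT}, 2021.
\bibitem[Jourdan et~al.(2021)]{JMKK21} M.~Jourdan, M.~Mutn\'y, J.~Kirschner, A.~Krause. Efficient pure exploration for combinatorial bandits with semi-bandit feedback. \emph{ALT}, 2021.
\bibitem[Karnin(2016)]{Karnin16} Z.~Karnin. Verification based solution for structured MAB problems. \emph{NeurIPS}, 2016.
\bibitem[Lattimore and Szepesv\'ari(2020)]{LS20} T.~Lattimore, C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem[Liu et~al.(2020)]{LMJ20} L.~T.~Liu, H.~Mania, M.~Jordan. Competing bandits in matching markets. \emph{AISTATS}, 2020.
\bibitem[Liu et~al.(2026)]{LWEL26} L.~W.~Liu, Z.~Wang, J.~Etesami, S.~Li. Islands of stability: Tractable lattice structures for no-regret learning of super-stable matchings. arXiv:2611.37236, 2026.
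\bibitem[Pagare et~al.(2025)]{PBJ25} T.~Pagare, A.~Bandyopadhyay, S.~Juneja. Optimal algorithms for bandit learning in matching markets. arXiv:2509.14466, 2025.
\bibitem[Raz(1998)]{Raz98} R.~Raz. A parallel repetition theorem. \emph{SIAM J. Comput.}, 1998.
\bibitem[Russo(2016)]{Russo16} D.~Russo. Simple Bayesian algorithms for best arm identification. \emph{COLT}, 2016.
\bibitem[Tuynman and Degenne(2025)]{TD25} A.~Tuynman, R.~Degenne. The batch complexity of bandit pure exploration. arXiv:2502.01425, 2025.
\bibitem[Tzeng et~al.(2023)]{TWPL23} R.-C.~Tzeng, P.-A.~Wang, A.~Proutiere, C.-J.~Lu. Closing the computational-statistical gap in best arm identification for combinatorial semi-bandits. \emph{NeurIPS}, 2023.
\bibitem[Xu et~al.(2026)]{XMWX26} L.~Xu, G.~Ma, P.~Weng, Z.~Xia. Exact regret frontiers and externality scheduling in centralized serial-dictatorship bandits. arXiv:2609.19963, 2026.
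\end{thebibliography}

\appendix

\section*{Appendix Outline}
\begin{itemize}
\item \textbf{Appendix~\ref{app:structure}:} Lemmas~\ref{lem:cycle} and~\ref{lem:pin}, and Proposition~\ref{prop:alloc}.
\item \textbf{Appendices~\ref{app:main} and~\ref{app:regret}:} Theorems~\ref{thm:main} and~\ref{thm:regret}.
\item \textbf{Appendix~\ref{app:guard}:} The family of markets used in both lower bounds.
\item \textbf{Appendices~\ref{app:hard} and~\ref{app:additive}:} Theorems~\ref{thm:hard} and~\ref{thm:additive}.
\item \textbf{Appendix~\ref{app:compare}:} Proposition~\ref{prop:compare}.
\end{itemize}

We use three standard facts. If $Z\in\mathbb R^d$ has independent centered $1$-sub-Gaussian coordinates, then \citep{HKZ12}
\begin{equation}\label{eq:hkz}
\Prob(\|Z\|_2>\beta(x))\le e^{-x}\qquad(x>0).
\end{equation}
For Gaussian instances $\mu$ and $\lambda$, the laws of the history up to a bounded stopping time $\sigma$ satisfy
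\begin{equation}\label{eq:kl}
\KL(\Prob_\mu,\Prob_\lambda)=\tfrac12\,\E_\mu\sum_{t\le\sigma}\|\mu-\lambda\|^2_{\one_{I_t}}.
\end{equation}
Finally, $\Prob_\mu(\mathcal E)+\Prob_\lambda(\mathcal E^c)\ge\frac12e^{-\KL(\Prob_\mu,\Prob_\lambda)}$ for every event $\mathcal E$, which is the Bretagnolle--Huber inequality. For the last two facts see \citet[Chapters~14--15]{LS20}.

\section{Analysis of Sections~\ref{sec:background} and~\ref{sec:pinned}}\label{app:structure}

\subsection{Proof of Lemma~\ref{lem:cycle}}
\begin{proof}
We may assume that $m$ is stable.

Suppose that the successor graph has a cycle. Give each arm on it its successor, and call the resulting matching $m'$. Some players gain and none loses. If $(p,a)$ blocks $m'$, then $p$ desires $a$ under $m$. If $a$ is off the cycle, $(p,a)$ also blocks $m$. If $a$ is on the cycle, $a$ prefers $p$ to $s(a)$. Both are impossible, so $m'$ is stable and $m$ is not optimal.

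Conversely, suppose that $m\ne\ms$. Let $\mathcal P'\neq\emptyset$ be the set of players whose assignments differ. They strictly prefer $\ms$, so they are matched in $\ms$. Put $\mathcal A'=\ms(\mathcal P')$.

Each $a\in\mathcal A'$ is desired by $\ms(a)$. By stability $a$ is matched in $m$, and $m(a)\in\mathcal P'$ because $m(a)\ne\ms(a)$. As $|\mathcal A'|=|\mathcal P'|$, it follows that $m(\mathcal A')=\mathcal P'$. Also $s(a)\in\mathcal P'$, since otherwise $(s(a),a)$ would block $\ms$. Thus every vertex of $\mathcal A'$ has an arc into $\mathcal A'$, and there is a cycle.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pin}}
\begin{proof}
(a) Given $\lambda\in\Alt(m)$, add $\mu_{b,m(b)}-\lambda_{b,m(b)}$ to all utilities of each matched agent $b$. The result $\lambda'$ is a pinned alternative with $\|\mu-\lambda'\|_w=|\mu-\lambda|_{m,w}$. If $\lambda$ is already pinned, then $\lambda'=\lambda$. So the two infima agree.

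(b) Apply $(x-y)^2\le(1+\eta)x^2+(1+1/\eta)y^2$ to each term, and use $\sum_iw_{b,i}\le1$.

(c) Clearly $\rho\le G$. By (a) and (b), $G(\mu,m,w)\le2\rho(\mu,m,(w+\one_m)/2)$, and $(w+\one_m)/2\in\W$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:alloc}}
\begin{proof}
\textbf{Evaluating $G$.} First let $\mu$ and $w$ be rational. For $(p,a)\notin m$, put
\[
x_{pa}=\mu_{p,a}-\mu_{p,m(p)},\qquad y_{ap}=\mu_{a,p}-\mu_{a,m(a)},
\]
with $x_{pa}=+\infty$ if $p$ is unmatched and $y_{ap}=+\infty$ if $a$ is unmatched. Let $x',y'$ be the same quantities for a vector $\lambda$ that agrees with $\mu$ on $m$. Each finite one is a translate of a different free coordinate of $\lambda$. Write $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$.

By Lemma~\ref{lem:cycle}, a strict $\lambda$ is an alternative exactly when it has a blocking pair or a successor cycle. Both are described by strict inequalities, and strict vectors are dense among the vectors that agree with $\mu$ on $m$. So requiring strictness does not affect the infima below.

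The pair $(p,a)$ blocks when $x'_{pa}>0$ and $y'_{ap}>0$. The infimum of $\|\mu-\lambda\|_w^2$ under this condition is
\begin{equation}\label{eq:block}
w_{p,a}\big[(x_{pa})_-^2+(y_{ap})_-^2\big].
\end{equation}

Now let $a\ne a'$ be matched arms and $p=m(a')$. The arc $a\to a'$ is present when $x'_{pa}>0$ and every player $q\notin\{p,m(a)\}$ has $x'_{qa}<0$ or $y'_{aq}<y'_{ap}$. Once $z=y'_{ap}$ is fixed, each $q$ can be treated separately, by the cheaper of its two options. The infimal cost of the arc is therefore
\begin{equation}\label{eq:arc}
c(a,a')=w_{p,a}(x_{pa})_-^2+\min_{z}\Big\{w_{p,a}(z-y_{ap})^2+\sum_{q\notin\{p,m(a)\}}w_{q,a}\min\{(x_{qa})_+,(y_{aq}-z)_+\}^2\Big\}.
\end{equation}
We may restrict $z$ to $[y_{ap},\max_{q\ne m(a)}y_{aq}]$. The expression in braces is continuous and piecewise quadratic with at most $2K$ breakpoints, so it can be minimized exactly in polynomial time.

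The condition for an arc leaving $a$ involves only pairs that contain $a$. The arcs of a simple cycle leave distinct arms, so the infimal cost of the cycle is the sum of their costs. Hence $G(\mu,m,w)^2$ is the smaller of two numbers: the least value of \eqref{eq:block}, and the least weight of a directed cycle under the nonnegative weights \eqref{eq:arc}. The second is found by all-pairs shortest paths.

\textbf{Maximizing $G$.} The function $w\mapsto G(\mu,m,w)^2$ is an infimum of linear functions, hence concave. The computation above also gives a rational minimizer $\lambda$ in the closure of the pinned alternatives, with $\|\mu-\lambda\|_\infty\le2\|\mu\|_\infty$. The linear function $w'\mapsto\|\mu-\lambda\|^2_{w'}$ dominates $G^2$ and equals it at $w$. So we have exact values and supergradients with entries at most $8\|\mu\|_\infty^2$. With this oracle, the ellipsoid method \citep{GLS88} maximizes $G^2$ over $\W$ to accuracy $(r/4)^2$ within the stated time. This maximizes $G$ to accuracy $r/4$.

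\textbf{Real inputs.} We have $|u|_{m,w}\le\sqrt{8n}\,\|u\|_\infty$. Round $\hat\mu$ to a strict rational vector $\mu'$ within $r/(4\sqrt{8n})$ in each coordinate. By Lemma~\ref{lem:pin}(a), every value of $G$ changes by at most $r/4$. This proves the claim about evaluation.

Let $m=\ms(\mu')$. For every other full $m'$ we have $G(\mu',m',\cdot)=0$. Let $w$ maximize $G(\mu',m,\cdot)$ to accuracy $r/4$. Any rational $\gamma$ between $G(\mu',m,w)-r/2$ and $G(\mu',m,w)-r/4$ then satisfies \eqref{eq:alloc}.
\end{proof}

\section{Analysis of Section~\ref{sec:algo}}\label{app:main}

Phases use fresh data, so we may define the variables of each phase whether or not it is reached. They are independent of the event $\mathcal R_k$ that phase $k$ is reached. Set $t_k=0$ if phase $k$ does not verify. Fix $w^\star\in\W$ with $G(\mu,\ms,w^\star)=\Gamma$, and let
\[
e_k=\max\big\{|\hat\mu_k-\mu|_{m_k,w_k},\ |\hat\mu_k-\mu|_{\ms,w^\star}\big\}.
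\]
By \eqref{eq:alloc} and Lemma~\ref{lem:pin}(a),
\begin{equation}\label{eq:gamma}
\Gamma-e_k-r_k\ \le\ \gamma_k\ \le\ G(\mu,m_k,w_k)+e_k .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
We use Lemmas~\ref{lem:explore} and~\ref{lem:verify}, which are proved in the next subsection.

\textbf{Correctness.} If $m_k\ne\ms$, then $\mu\in\Alt(m_k)$ and $G(\mu,m_k,w_k)=0$. By Lemma~\ref{lem:verify}, phase $k$ returns a wrong answer with probability at most $\delta/(k(k+1))$. These probabilities sum to $\delta$. Termination follows from the bound on $\E[\tau]$ below.

\textbf{Good phases.} Call phase $k$ \emph{good} if $e_k\le r_k$, and \emph{bad} otherwise. By Lemma~\ref{lem:explore} and Markov's inequality, a phase is bad with probability at most $\eps$.

If a good phase verifies, then $e_k\le r_k\le\eps\gamma_k$, and \eqref{eq:gamma} gives
\[
G(\mu,m_k,w_k)\ge(1-\eps)\gamma_k>0,\qquad\Gamma\le(1+2\eps)\gamma_k .
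\]
The first inequality shows that $m_k=\ms$ and $\sqrt{t_k}\,G(\mu,m_k,w_k)\ge B_k$. By Lemma~\ref{lem:verify}, with conditional probability at least $1-\eps$ we have $\sqrt{t_k}\,G(\tilde\mu,m_k,w_k)\ge\theta_k+1$, and the algorithm stops. The second inequality shows that
\begin{equation}\label{eq:tgood}
t_k\le\kappa\,\frac{B_k^2}{\Gamma^2},\qquad\kappa=\Big(\frac{1+2\eps}{1-\eps}\Big)^2 .
\end{equation}

Let $k_*$ be the least $k\ge1$ with $r_k\le\eps\Gamma/2$. A good phase $k\ge k_*$ has $\gamma_k\ge\Gamma-2r_k\ge\Gamma/2\ge r_k/\eps$, so it verifies. Therefore
\begin{equation}\label{eq:reach}
\Prob(\mathcal R_{k_*+j})\le(2\eps)^j\qquad(j\ge0).
\end{equation}
Put $\Theta=B_{k_*}^2/\Gamma^2$. Since $B_k\ge5$ and $0\le B_{k+1}-B_k\le\sqrt{2\ln3}$, we have $B_k^2\le B_{k+1}^2\le2B_k^2$.

Each good verification stops the algorithm with conditional probability at least $1-\eps$. So the expected number of good verifications that are carried out is at most $1/(1-\eps)$. Use this for $k\le k_*$, and \eqref{eq:reach} for $k>k_*$. With \eqref{eq:tgood} we obtain
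\begin{equation}\label{eq:good}
\sum_k\E[t_k;\mathcal R_k,\text{good}]\le\kappa\Theta\Big(\frac1{1-\eps}+\sum_{j\ge1}(4\eps)^j\Big)=(1+O(\eps))\,\Theta .
\end{equation}

\textbf{Bad phases.} The condition for verifying ensures that always
\[
t_k\le\frac{\eps^2B_k^2}{(1-\eps)^2r_k^2}.
\]
For $k<k_*$ we have $r_k^2>2^{k_*-1-k}\eps^2\Gamma^2/4$, so $t_k\le5\cdot2^{k+1-k_*}\Theta$. The bad phases before $k_*$ thus contribute at most $10\eps\Theta$ in expectation.

Now let $k\ge k_*$. If $e_k\le\Gamma/4$, then $\gamma_k\ge\Gamma/2$ by \eqref{eq:gamma}, so $t_k\le5B_k^2/\Gamma^2$. By Lemma~\ref{lem:explore}, $\Prob(e_k>\Gamma/4)\le16\eps r_k^2/\Gamma^2$. Hence
\[
\E[t_k;\text{bad}]\le5\eps\frac{B_k^2}{\Gamma^2}+\frac{16\eps^3}{(1-\eps)^2}\frac{B_k^2}{\Gamma^2}\le6\eps\frac{B_k^2}{\Gamma^2}.
\]
Together with \eqref{eq:reach}, this gives
\begin{equation}\label{eq:bad}
\sum_k\E[t_k;\mathcal R_k,\text{bad}]\le10\eps\Theta+6\eps\Theta\sum_{j\ge0}(4\eps)^j\le20\eps\Theta .
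\end{equation}

\textbf{Sample complexity.} Phase $k$ takes at most $2M2^k$ steps before verification. By K\H{o}nig's theorem, verification takes at most $(1+\eta)t_k+M$ steps for the pairs and $(1+1/\eta)t_k+1$ steps for $m_k$. So the phase has at most
\begin{equation}\label{eq:phase}
3M2^k+(1+\eta)t_k+(1+1/\eta)t_k
\end{equation}
steps. The condition $r_k\le\eps\Gamma/2$ reads $2^k\ge208\,nT_0/\eps^3$, so $2^{k_*}\le2+416\,nT_0/\eps^3$. By \eqref{eq:reach} and $nM=KN$,
\begin{equation}\label{eq:overhead}
\sum_k3M2^k\,\Prob(\mathcal R_k)\le8M2^{k_*}=O(\Lambda_\eps).
\end{equation}
Next, $B_{k_*}\le\sqrt{2L}+B'$, where
\[
B'^2=O\big(KN+\ln(k_*+1)+\ln(1/\eps)\big)=O\big(KN+\ln\ln(3+T_0)+\ln(1/\eps)\big).
\]
Therefore
\begin{equation}\label{eq:theta}
\Theta\le\frac{T_0}2\big[2(1+\eps)L+(1+1/\eps)B'^2\big]=(1+\eps)T_0L+O(\Lambda_\eps).
\end{equation}
For $\eta=1$, the coefficient of $t_k$ in \eqref{eq:phase} is $4$. Combining \eqref{eq:good}--\eqref{eq:theta} proves the first inequality of the theorem, and Lemma~\ref{lem:pin}(c) proves the second. With $\eps=L^{-1/4}$, all terms other than $4T_0L$ are $O(L^{3/4})$ on a fixed instance.

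\textbf{Running time.} The first call to \textsc{Alloc} in phase $k$ comes after at least $2^k$ steps. Each adaptive step needs one such call and one Birkhoff--von Neumann decomposition. Verification needs one evaluation of $G$ and an edge coloring of a multigraph with at most $2nt_k+KN$ edges, where $t_k\le2^kB_k^2$. All of these take polynomial time. Rounding $\theta_k$ and $B_k-\theta_k$ slightly upward to rationals does not affect the argument.
\end{proof}

\subsection{Useful lemmas}

\begin{lemma}\label{lem:explore}
$\E[e_k^2]\le104\,n/2^k=\eps r_k^2$.
\end{lemma}
\begin{proof}
Put $h=2^k$. For a coordinate $c=(b,i)$, let $Y_{c,j}$ be the error of the mean of the first $j$ terms of its reward sequence in this phase.

The sequence $(Y_{c,j})_j$ is a reverse martingale, so Doob's inequality gives $\E\sup_{j\ge h}Y_{c,j}^2\le4/h$. For any $v\in\W$, the weights of the $d$ coordinates in $\|\cdot\|_v^2$ sum to at most $2n$. Lemma~\ref{lem:pin}(b) then yields
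\[
\E|\hat\mu_k-\mu|^2_{\ms,w^\star}\le4\cdot2n\cdot4/h=32n/h .
\]

For the other term, let the inner loop run for all $Mh$ steps $s=0,\dots,Mh-1$. Let $u_s$ be the value of $\hat\mu-\mu$ before step $s$, let $v_s=(w+\one_m)/2$ be the allocation at that step, and let $I_s$ be the matching played. Given the past, $\one_{I_s}$ has mean $v_s$. Since $J$ is independent and uniform, Lemma~\ref{lem:pin}(b) gives
\[
\E|\hat\mu_k-\mu|^2_{m_k,w_k}\le\frac4{Mh}\,\E\sum_s\|u_s\|^2_{v_s}=\frac4{Mh}\,\E\sum_s\|u_s\|^2_{\one_{I_s}} .
\]
The last sum consists of at most $2nMh=dh$ terms $Y_{c,j}^2$ with $j\ge h$. No index $(c,j)$ occurs twice, because playing a coordinate increases its count. So the sum is at most
\[
d+\sum_c\sum_{j\ge h}\big(Y_{c,j}^2-1/h\big)_+ .
\]
By the sub-Gaussian tail bound,
\[
\sum_{j\ge h}\E\big(Y_{c,j}^2-1/h\big)_+\le\sum_{j\ge h}\int_{1/h}^\infty2e^{-jx/2}\,dx\le\frac4h\sum_{j\ge1}e^{-j/(2h)}\le8 .
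\]
Thus $\E|\hat\mu_k-\mu|^2_{m_k,w_k}\le36d/(Mh)=72n/h$. Adding the two bounds proves the lemma.
\end{proof}

\begin{lemma}\label{lem:verify}
Condition on the history before a verification in phase $k$. For each $x>0$, with probability at least $1-e^{-x}$,
\[
\sqrt{t_k}\,\big|G(\tilde\mu,m_k,w_k)-G(\mu,m_k,w_k)\big|\le\beta(x).
\]
\end{lemma}
\begin{proof}
Under the conditioning, the matrix $\mathsf N$ of sample counts is fixed and positive, and
\[
\mathsf N\ge t_k\big[(1+\eta)w_k+(1+1/\eta)\one_{m_k}\big]
\]
entrywise. The variables $Z_{b,i}=\sqrt{\mathsf N_{b,i}}\,(\tilde\mu_{b,i}-\mu_{b,i})$ are independent, centered and $1$-sub-Gaussian. By Lemma~\ref{lem:pin}(b), $t_k|\tilde\mu-\mu|^2_{m_k,w_k}\le\|Z\|_2^2$. Now apply Lemma~\ref{lem:pin}(a) and \eqref{eq:hkz}.
\end{proof}

\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}
\begin{proof}
\textbf{Upper bound.} A wrong output contributes at most $T\delta=1$ to the expected regret. In a good verification $m_k=\ms$, so the last term of \eqref{eq:phase} causes regret only in bad phases. By \eqref{eq:good}, \eqref{eq:bad} and \eqref{eq:overhead},
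\[
\E[R(T)]\le1+O(\Lambda_\eps)+(1+\eta)(1+O(\eps))\Theta+20\eps(1+1/\eta)\Theta .
\]
Substitute $\eps=\eta^2$ and \eqref{eq:theta}. For $\eta=(\ln T)^{-1/7}$, all terms other than $T_0\ln T$ are $O((\ln T)^{6/7})$ on a fixed instance.

\textbf{Lower bound.} This is the argument of \citet{GL97}. Write
\[
\E_\mu\sum_{t\le T:\,I_t\ne\ms}\one_{I_t}=\E_\mu[R(T)]\,w^T,\qquad w^T\in\W .
\]
Suppose that $c=\liminf\E_\mu[R(T)]/\ln T$ is finite. Pass to a subsequence along which this ratio tends to $c$ and $w^T\to w\in\W$.

Let $\lambda$ be a pinned alternative to $\ms$. Steps that play $\ms$ contribute nothing to \eqref{eq:kl}. Apply the Bretagnolle--Huber inequality to the event that $\ms$ is played fewer than $T/2$ times. With Markov's inequality, this gives
\[
\frac2T\big(\E_\mu[R(T)]+\E_\lambda[R(T)]\big)\ge\frac12\exp\Big(-\frac12\,\E_\mu[R(T)]\,\|\mu-\lambda\|^2_{w^T}\Big).
\]
By consistency, $c\|\mu-\lambda\|_w^2\ge2$. Taking the infimum over $\lambda$ gives $c\,\Gamma^2\ge2$.
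\end{proof}

\section{Guarded Markets}\label{app:guard}

Let $H$ be a directed graph without loops on a set $V$. Let $Q$ be a disjoint set of \emph{guards}, and let $\xi\in[-1,1]^{Q\times V}$. The market has a player $p_u$ and an arm $a_u$ for each $u\in V\cup Q$, so $K=N=n=|V|+|Q|$. Let $m$ match every $p_u$ with $a_u$. The base utilities $\mu^\circ$ are as follows.

\begin{center}
\begin{tabular}{ll}
\toprule
Agent & Utilities\\
\midrule
$p_u$, $u\in V$ & $0$ for $a_u$; \ $1$ for $a_v$ if $v\to u$ is an arc of $H$; \ $-1$ for other arms\\
$p_q$, $q\in Q$ & $0$ for $a_q$; \ $\xi_{qv}$ for $a_v$ with $v\in V$; \ $-1$ for other arms\\
$a_v$, $v\in V$ & $1$ for $p_v$; \ $0$ for each $p_q$ with $q\in Q$; \ $-1$ for other players\\
$a_q$, $q\in Q$ & $1$ for $p_q$; \ $0$ for other players\\
\bottomrule
\end{tabular}
\end{center}

To break ties, number $V\cup Q$ from $1$ to $n$, with $V$ first. The \emph{$\zeta$-perturbation} $\mu$ of $\mu^\circ$ adds $\zeta j/n$ to each agent's utility for the $j$-th agent of the opposite side. For all $w\in\W$,
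\begin{equation}\label{eq:pert}
\|\mu-\mu^\circ\|_w\le\zeta\sqrt{2n}.
\end{equation}

\begin{lemma}\label{lem:guard}
\begin{enumerate}
\item[(a)] If $\lambda\in\Alt(m)$ and $\|\lambda-\mu^\circ\|_\infty<1/2$, then $H$ has a directed cycle $\mathcal C$ such that $\lambda_{p_q,a_v}<\lambda_{p_q,a_q}$ for all $q\in Q$ and $v\in\mathcal C$.
\item[(b)] Suppose that $\lambda$ differs from $\mu^\circ$ only in the utilities of the players $p_q$, $q\in Q$. If $H$ has a directed cycle $\mathcal C$ with $\lambda_{p_q,a_v}\le\lambda_{p_q,a_q}$ for all $q\in Q$ and $v\in\mathcal C$, then $\lambda$ lies in the closure of $\Alt(m)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Every preference with base gap at least $1$ persists under $\lambda$. Each arm still ranks its own partner first, so $m$ is stable. By Lemma~\ref{lem:cycle} there is a successor cycle. No player desires an arm $a_q$ with $q\in Q$, so the cycle uses only arms indexed by $V$.

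If $s(a_v)=p_u$ on the cycle, then $p_u$ desires $a_v$, so $v\to u$ is an arc of $H$. Since $a_v$ prefers every $p_q$ to $p_u$, no $p_q$ desires $a_v$.

(b) For each arc $v\to u$ of $\mathcal C$, slightly raise $\lambda_{a_v,p_u}$ and slightly lower all $\lambda_{p_q,a_v}$. Break the remaining ties by much smaller changes. Then $s(a_v)=p_u$ along $\mathcal C$, and Lemma~\ref{lem:cycle} applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

An instance of \emph{Label Cover} is a bipartite graph $(U,U',E)$ in which every vertex of $U$ has the same degree $D$, together with maps $\pi_e:\Sigma\to\Sigma'$ for $e\in E$. A labeling $\sigma$ satisfies $e=(u,u')$ if $\pi_e(\sigma(u))=\sigma(u')$. For every $s>0$ there are finite alphabets $\Sigma,\Sigma'$ for which it is NP-hard to distinguish the following cases \citep{ALMSS98,Raz98}.
\begin{itemize}
\item \textsc{Yes}: some labeling satisfies all edges.
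\item \textsc{No}: every labeling satisfies at most a fraction $s$ of the edges.
\end{itemize}

In the reduction, an alternative must make the guards stop desiring the arms of a cycle. In the \textsc{Yes} case few guards are involved, and moving their two competing utilities halfway toward each other is cheap. In the \textsc{No} case so many guards are involved that moving their matched utilities saves almost nothing. The squared costs differ by a factor close to $4$.

\begin{proof}
Choose a rational $\alpha\in(0,1/8)$ so small that
\[
\phi:=1-\frac c4\cdot\frac{(1+4\alpha)^2}{(1-\alpha)(1-4\alpha)^2}>0 .
\]
Take a Label Cover instance with $s=\alpha^2$ and $|E|\ge2$.

\textbf{Construction.} List the edges as $e_1,\dots,e_{|E|}$ so that edges with the same endpoint in $U'$ are consecutive. Let $V=E\times\Sigma$. For $j<|E|$, include the arc $(e_j,i)\to(e_{j+1},i')$ unless the two edges share their endpoint in $U'$ and $\pi_{e_j}(i)\ne\pi_{e_{j+1}}(i')$. Include also all arcs $(e_{|E|},i)\to(e_1,i')$.

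Let $Q=U\times\Sigma$. The guard $(u,i)$ \emph{watches} the $D$ vertices $(e,i)$ with $e$ incident to $u$. Each vertex is watched by exactly one guard. Put $\Delta=\alpha/n$, and let $\xi_{qv}=\Delta$ if $q$ watches $v$ and $\xi_{qv}=-1$ otherwise.

Let $\mu$ be the $\zeta$-perturbation with $\zeta=\alpha\Delta/n$, and put $\Psi=|U|\Delta^2$. Then $\mu$ is strict, its entries lie in $[-2,2]$, and $\Delta_{\min}\ge\alpha^2/n^3$. By \eqref{eq:pert},
\begin{equation}\label{eq:pert2}
\|\mu-\mu^\circ\|_w\le\alpha\sqrt\Psi\qquad(w\in\W).
\end{equation}
Under $\mu$, every $a_v$ with $v\in V$ is desired by its guard. So $\ms(\mu)=m$ by Lemma~\ref{lem:guard}(a).

\textbf{The \textsc{Yes} case.} Let $\sigma$ satisfy all edges. The vertices $(e,\sigma(u))$, for $e=(u,u')\in E$, form a cycle. Start from $\mu^\circ$. For each of the $|U|$ guards $q=(u,\sigma(u))$, set to $\Delta/2$ the utilities of $p_q$ for $a_q$ and for the arms that $q$ watches.

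By Lemma~\ref{lem:guard}(b), the resulting vector lies in the closure of $\Alt(m)$. Row sums in $\W$ are at most one, so its squared distance from $\mu^\circ$ is at most $\Psi/4$ for every $w\in\W$. With \eqref{eq:pert2}, we obtain a single $\lambda\in\Alt(m)$ such that
\begin{equation}\label{eq:yes}
\tfrac12\|\mu-\lambda\|_w^2\le\chi:=\frac{(1+4\alpha)^2\,\Psi}8\qquad\text{for all }w\in\W .
\end{equation}
In particular, $\Ts\ge1/\chi$.

\textbf{The \textsc{No} case.} Let $w$ give weight $\alpha$ to each pair $(p_q,a_q)$ with $q\in Q$, and weight $(1-2\alpha)/D$ to each pair $(p_q,a_v)$ with $q$ watching $v$. Then add $\alpha/n$ to every pair. All row and column sums are at most one.

Let $\lambda\in\Alt(m)$. If $\|\lambda-\mu^\circ\|_\infty\ge1/2$, then $\|\mu^\circ-\lambda\|_w^2\ge\alpha/(4n)\ge\Psi$.

Otherwise take the cycle given by Lemma~\ref{lem:guard}(a). It contains a path $(e_1,i_1),\dots,(e_{|E|},i_{|E|})$. Let $f_{u,i}$ be the fraction of the edges $e_j$ at $u$ with $i_j=i$, and let $F_u=\max_if_{u,i}$. By the definition of the arcs, $\pi_{e_j}(i_j)$ depends only on the endpoint of $e_j$ in $U'$. Use these values as labels for $U'$, and give each $u\in U$ its most frequent label. This labeling satisfies at least $D\sum_uF_u$ edges. Hence the average of $F_u$ over $U$ is at most $\alpha^2$.

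Fix $q=(u,i)$, and put $z=\lambda_{p_q,a_q}$ and $f=(1-2\alpha)f_{u,i}$. The guard watches $Df_{u,i}$ vertices of the path, and its utility for each of their arms has moved from $\Delta$ to a value below $z$. So the utilities of $p_q$ contribute at least
\[
\alpha z^2+f(\Delta-z)_+^2\ \ge\ \frac{\alpha f}{\alpha+f}\,\Delta^2\ \ge\ (1-2\alpha)f_{u,i}\,\frac{\alpha}{\alpha+F_u}\,\Delta^2 .
\]
Sum over $i$ and $u$, and apply Jensen's inequality:
\[
\|\mu^\circ-\lambda\|^2_w\ge(1-2\alpha)\Delta^2\sum_u\frac\alpha{\alpha+F_u}\ge\frac{1-2\alpha}{1+\alpha}\,\Psi\ge(1-3\alpha)\Psi .
\]
By \eqref{eq:pert2}, $\rho(\mu,m,w)\ge(1-4\alpha)\sqrt\Psi$. Therefore
\begin{equation}\label{eq:no}
\Ts\le\frac2{(1-4\alpha)^2\Psi},\qquad\text{that is,}\qquad c\,\chi\,\Ts\le(1-\alpha)(1-\phi).
\end{equation}
So $c\Ts<1/\chi$ in the \textsc{No} case, while $\Ts\ge1/\chi$ in the \textsc{Yes} case. This proves the hardness of approximating $\Ts$.

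\textbf{From learning to deciding.} Suppose that an efficient $\delta$-PCOS algorithm satisfies \eqref{eq:form}. Let $\delta$ be a power of $1/2$ so small that
\[
\frac{\chi\,P(n,n,1/\Delta_{\min})}{(1-\alpha)L^{\omega}}\le\frac\phi2,
\qquad
\delta+e^{-\alpha L/2}+\frac8{\alpha^2L}\le\frac\phi4 .
\]
Since $\chi\le1$ and $1/\Delta_{\min}\le n^3/\alpha^2$, this is possible with $L$ polynomial in $n$. Run the algorithm on the Gaussian instance $\mu$ for $t=\lfloor(1-\alpha)L/\chi\rfloor$ steps, which is also polynomial in $n$.

In the \textsc{No} case, Markov's inequality, \eqref{eq:form} and \eqref{eq:no} give
\[
\Prob_\mu(\tau>t)\le\frac{\chi\,\E[\tau]}{(1-\alpha)L}\le1-\frac\phi2 .
\]

In the \textsc{Yes} case, let $\mathcal L$ be the log-likelihood ratio of $\mu$ against the vector $\lambda$ of \eqref{eq:yes}, at time $\min\{\tau,t\}$. Given the past and the matching played, each increment has mean at most $\chi$ and variance at most $2\chi$. So $\mathcal L$ is at most $(1-\alpha)L$ plus a centered martingale term of variance at most $2L$. By Chebyshev's inequality,
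\[
\Prob_\mu\big(\mathcal L>(1-\alpha/2)L\big)\le\frac8{\alpha^2L}.
\]
Under $\lambda$, the algorithm returns $m$ with probability at most $\delta$. A change of measure on the event $\{\tau\le t,\ \text{output }m,\ \mathcal L\le(1-\alpha/2)L\}$ therefore gives
\[
\Prob_\mu(\tau\le t)\le\delta+e^{(1-\alpha/2)L}\delta+\frac8{\alpha^2L}\le\frac\phi4 .
\]

The probability of stopping by time $t$ is thus at least $\phi/2$ in one case and at most $\phi/4$ in the other. The algorithm reads polynomially many digits of polynomially many Gaussian variables. These digits can be generated in polynomial time with negligible error in total variation. Since $\phi$ is a constant, a constant number of repetitions decides the Label Cover instance with bounded error. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:additive}}\label{app:additive}
\begin{proof}
\textbf{Instances.} Let $H$ be a directed cycle of length $\ell=\lfloor n/3\rfloor\ge n/4$, and let $|Q|=n-\ell$. Put $\Delta=1/n$ and $\zeta=\Delta/100$. For an injection $g$ from a subset of $V$ into $Q$, let $\xi_{qv}=\Delta$ if $q=g(v)$ and $\xi_{qv}=0$ otherwise. Let $\mu^g$ be the $\zeta$-perturbation of this market; it is strict. Call $g$ \emph{total} if it is defined on all of $V$.

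Under $\mu^\emptyset$ no guard desires an arm $a_v$, because $V$ is numbered first. So $H$ is a successor cycle and $\mu^\emptyset\in\Alt(m)$. For total $g$, Lemma~\ref{lem:guard}(a) gives $\ms(\mu^g)=m$.

\textbf{Characteristic time.} Let $g$ be total. Since $\|\mu^g-\mu^\emptyset\|_w^2\le\ell\Delta^2$ for all $w\in\W$, we have $\Ts\ge2/(\ell\Delta^2)\ge6n$.

For the upper bound, give weight $1/3$ to each pair $(p_{g(v)},a_v)$ and to each pair $(p_q,a_q)$ with $q\in Q$, and add $1/(3n)$ to every pair. An alternative with $\|\lambda-\mu^\circ\|_\infty\ge1/2$ has $\|\mu^\circ-\lambda\|_w^2\ge1/(12n)\ge\ell\Delta^2/6$. By Lemma~\ref{lem:guard}(a), any other alternative reverses a base gap $\Delta$ for each of $\ell$ different guards, at a cost of at least $\Delta^2/6$ each. By \eqref{eq:pert},
\[
\rho(\mu^g,m,w)\ge\Delta\sqrt{\ell/6}-\zeta\sqrt{2n}\ge\Delta\sqrt{\ell/8}.
\]
Hence
\begin{equation}\label{eq:ring}
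\Ts\le16/(\ell\Delta^2)\le64n .
\end{equation}

\textbf{The guards must be sampled.} Let $t=\lfloor4\max_{g\text{ total}}\E_g[\tau]\rfloor$, which we may assume finite. Let $\Prob_g$ be the law of the history up to time $\min\{\tau,t\}$ under $\mu^g$. Let $\mathsf N_{qv}$ count the samples of $(p_q,a_v)$ in that history.

Consider the event that the algorithm returns $m$ by time $t$. Its probability is at least $3/4-\delta\ge1/2$ for total $g$, and at most $\delta$ for $g=\emptyset$. By \eqref{eq:kl} and data processing, every total $g$ satisfies
\begin{equation}\label{eq:need}
\frac{\Delta^2}2\sum_{v\in V}\E_g[\mathsf N_{g(v)v}]=\KL(\Prob_g,\Prob_\emptyset)\ge\frac L2-\ln2\ge\frac L4 .
\end{equation}

\textbf{The guards are hard to find.} We average over a uniformly random total $g$, in the manner of \citet{ACFS02}. Fix $v$, and condition on the restriction $g'$ of $g$ to $V\setminus\{v\}$. Then $q=g(v)$ is uniform on a set of $n-2\ell+1\ge n/3$ guards. The vectors $\mu^g$ and $\mu^{g'}$ differ by $\Delta$ in one coordinate. By Pinsker's inequality and \eqref{eq:kl},
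\[
\E_g[\mathsf N_{qv}]\le\E_{g'}[\mathsf N_{qv}]+\frac{t\Delta}2\sqrt{\E_{g'}[\mathsf N_{qv}]}.
\]
The arm $a_v$ has at most one partner per step, so $\sum_q\mathsf N_{qv}\le t$. By concavity, the average of the right side over $q$ is at most $3t/n+(t\Delta/2)\sqrt{3t/n}$.

Insert this into the average of \eqref{eq:need}, and put $y=\ell\Delta^2t$. Since $t\Delta^2\le4y/n$, we get
\[
nL\le6y+2\sqrt3\,y^{3/2}.
\]
As $nL\ge24$, this forces $y\ge1$, and then $nL\le10y^{3/2}$. For a total $g$ that maximizes $\E_g[\tau]$, \eqref{eq:ring} now gives
\[
\E_g[\tau]\ge\frac t4=\frac y{4\ell\Delta^2}\ge\frac{\Ts}{64}\Big(\frac{nL}{10}\Big)^{2/3}\ge\frac{\Ts(nL)^{2/3}}{300}.
\]

For the last claim, take $L=n^2/(600c)^3\ge3$. The lower bound then equals $2cL\Ts$, so $A\ge cL=n^2/(600^3c^2)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:compare}}\label{app:compare}
\begin{proof}
The gaps $\Delta^F_{b,i}$ are symmetric in $b$ and $i$, so $w_{p,a}=1/(H_F(\Delta^F_{p,a})^2)$ defines an element of $\W$. Every $\lambda\in\Alt(\ms)$ reverses a preference in a valid set that attains $\Delta_F$. Say this is the preference of $b$ between $i$ and $j$, with gap $x\ge\Delta_F$. Also $x\ge\Delta_{b,i}$ and $x\ge\Delta_{b,j}$, so both $w_{b,i}$ and $w_{b,j}$ are at least $1/(H_Fx^2)$. The squared changes in these two utilities sum to at least $x^2/2$. Hence $\|\mu-\lambda\|_w^2\ge1/(2H_F)$ and $\Ts\le4H_F$.

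For the separation, take $\mu^g$ from Appendix~\ref{app:additive} with $g$ total, so that $\Ts\le64n$. The alternative $\mu^\emptyset$ only lowers utilities, each by at most $\Delta$. It therefore reverses only gaps of size at most $\Delta$. Every valid set must contain a preference that $\mu^\emptyset$ reverses, so $\Delta_F\le\Delta$. An arm $a_q$ with $q\in Q$ has $n-1$ utilities within $\zeta<\Delta$ of one another. Thus $H_F\ge(n-1)/\Delta^2=(n-1)n^2$.
\end{proof}

\end{document}
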